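# Logarithmic-Memory Convex Optimization for Self-Dictionary Separable Nonnegative Matrix Factorization: Frank-Wolfe at the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex self-dictionary formulations of separable nonnegative matrix factorization (NMF) optimize over an $N\times N$ matrix, where $N$ is the number of samples. Nguyen, Fu and Wu showed that the Frank-Wolfe (FW) algorithm needs only $O(KN)$ memory for a model of rank $K$, provided that the noise is small and a gap condition holds at every iterate. We remove the gap condition, raise the noise tolerance to the limit of identifiability, and make the memory logarithmic in $N$. For data in $\mathbb R^M$, FW on a sampled dictionary returns an exact optimal solution of a convex self-dictionary program, and the nonzero rows of this solution are exactly the anchors. With high probability it uses $O(KM\log N)$ words beyond the data, $O(K\log N)$ passes, and time nearly linear in $N$. Lower bounds show that the constant in the noise condition cannot be improved, and that sublinear memory requires $\Omega(K)$ passes.

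**Index Terms.** Separable NMF, self-dictionary, Frank-Wolfe, memory complexity, identifiability.

## I. Introduction

NMF seeks nonnegative factors such that
$$X\approx WH,\qquad W\in\mathbb R_+^{M\times K},\quad H\in\mathbb R_+^{K\times N}.$$
It is used in topic modeling, community detection and hyperspectral unmixing. The problem is NP-hard [2], but it becomes tractable under *separability* [3]. This means that the columns of $W$ appear, up to noise, among the data. The corresponding data columns are called *anchors*.

Anchors can be found greedily [4] or by convex programming [5]–[9]. The convex methods express the data as combinations of a few of its own columns, an approach known as *self-dictionary multiple measurement vectors* (SD-MMV). They have good noise guarantees, but their variable has $N^2$ entries. Nguyen, Fu and Wu [1] observed that FW may touch only the $K$ anchor rows of this variable, which reduces the memory to $O(KN)$. Their noisy guarantee rests on an assumption about the iterates, and each iteration takes time quadratic in $N$.

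**Contributions.** We strengthen the noisy memory guarantee [1, Thm. 2]. Below, $\delta$ bounds the noise in each column, and $\Delta=\kappa(W)(1-d(H))$ is the margin that appears in [1]; see Section II.

- **FW Without a Gap Condition.** After a simple change of objective, every iterate of plain FW started from zero is supported on the anchors (Theorem 1).
- **Logarithmic Memory at the Optimal Noise Level.** For $\delta<\Delta/4$, we give a convex SD-MMV program whose solutions have exactly the anchor rows as support (Theorem 2). Our main result (Theorem 3) solves it with $O(KM\log N)$ working memory and $O(K\log N)$ passes, without knowing $K$.
- **Lower Bounds.** The constant $1/4$ is the best possible (Theorem 4). With memory $N^a\,\mathrm{poly}(K,M)$ for a fixed $a\in(0,1)$, our algorithm takes $O(K)$ passes, and this order is necessary (Theorem 5).

**Notation.** The $\ell$th column of $X$ is $x_\ell$, and $X_S$ is the set of columns indexed by $S$. We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $e_n$ for the $n$th unit vector, and $\|C\|_{\infty,1}=\sum_n\|C(n,:)\|_\infty$. The extreme singular values of $W$ are $\sigma_{\min}$ and $\sigma_{\max}$. A *word* holds an index or a real number. A *pass* reads $x_1,\dots,x_N$ in order. Working memory excludes the read-only input, as in [1], and the output, which is written one column at a time.

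## II. Problem Statement

We use the model of [1], with $2\le K<N$:
$$X=WH+V,\qquad H\ge0,\quad \mathbf 1^\top H=\mathbf 1^\top,\quad \|v_n\|\le\delta\ \text{ for all } n. \tag{1}$$
Our upper bounds do not use the nonnegativity of $W$. They need $\operatorname{rank}(W)=K$ only where $\sigma_{\min}$ appears.

### A. Separable NMF

**Assumption 1 (Separability).** There is a set $\mathcal K=\{\ell_1,\dots,\ell_K\}$ with $h_{\ell_k}=e_k$ for all $k\in[K]$.

**Definition 1.** Let
$$\kappa=\min_k\operatorname{dist}\big(w_k,\operatorname{conv}\{w_j:j\ne k\}\big),\qquad d=\max_{k\in[K],\,\ell\notin\mathcal K}h_{k,\ell},\qquad \Delta=\kappa(1-d),$$
$$\omega=\min_{j\ne k}\|w_j-w_k\|,\qquad D=\max_{j,k}\|w_j-w_k\|+2\delta,\qquad \gamma=\max_k\|w_k\|.$$

Thus $\kappa\le\omega\le D$, and $D$ bounds the diameter of the data. The next lemma is standard; compare [3], [7], [10].

**Lemma 1.** *Under Assumption 1:*

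1. *Every column is within $2\delta$ of $\operatorname{conv}X_{\mathcal K}$.*
2. *Every anchor is at distance at least $\Delta-2\delta$ from the convex hull of the other columns.*

*Proof.* The first claim follows from $x_\ell-\sum_kh_{k,\ell}x_{\ell_k}=v_\ell-\sum_kh_{k,\ell}v_{\ell_k}$.

For the second, we may assume $d<1$. Let $c$ be a probability vector with $c_{\ell_k}=0$, and put $\theta=Hc$. Then $\theta_k\le d$, and $w_k-W\theta=(1-\theta_k)(w_k-w)$ for some $w\in\operatorname{conv}\{w_j:j\ne k\}$. This vector has norm at least $\Delta$, and it differs from $x_{\ell_k}-Xc$ by at most $2\delta$. ∎

### B. Convex Separable NMF

SD-MMV looks for a row-sparse matrix $C$ with $X\approx XC$ in the set
$$\mathcal C=\{C\in\mathbb R^{N\times N}:C\ge0,\ \mathbf 1^\top C=\mathbf 1^\top\}.$$
The target is $C^\star$, with $C^\star(\mathcal K,:)=H$ and all other rows zero.

The programs in [5], [8] penalize $\|C\|_{\infty,1}$, and those in [6], [7], [9] work with the diagonal of $C$. In the $\ell_1$ analogue of our notation, Gillis and Luce [7] tolerate noise $\Delta/15$. Mizutani [9] tolerates $\Delta/(9(K+1))$ without knowing $\delta$. All of these programs have at least $N^2$ variables.

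### C. The Memory Challenge

Theorem 2 of [1] applies FW to $\frac12\|X-XC\|_F^2$ from $C^0=0$, and stops column $\ell$ once $\|x_\ell-Xc_\ell\|\le2\delta+\eta$. It assumes that, at every iterate, the two smallest entries of
$$W^\top z,\qquad z=W(Hc_\ell-h_\ell)/\|Hc_\ell-h_\ell\|,$$
differ by at least $\nu$, and that
$$4(\delta^2+2\gamma\delta)\le\nu\eta(1-d)/\sigma_{\max}. \tag{2}$$
It concludes that the iterates are supported on $\mathcal K$, and that the output satisfies
$$\|H\hat c_\ell-h_\ell\|\le(\eta+4\delta)/\sigma_{\min}. \tag{3}$$
This guarantee has three limitations.

*The gap condition can fail at any positive noise level.* Take $W=[e_1,e_2]\in\mathbb R^{4\times2}$ with noiseless anchors. Let the other columns be $(e_1+e_2)/2+\delta g_\ell$, where the $g_\ell$ are distinct unit vectors orthogonal to $e_1,e_2$. The first FW step maximizes $x_n^\top x_\ell$ over $n$, so it selects $n=\ell$. The algorithm stops at $C=I_N$.

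*The noise tolerance depends on rank and conditioning.* If FW ever selects the anchor that attains $\kappa$, then $\nu\le\kappa\|z\|\le\kappa\sigma_{\max}$. Identification through [1, Lemma 1] needs $\eta<2\sigma_{\min}/\sqrt K$. Condition (2) then forces
$$\delta<\frac\Delta4\cdot\frac{\sigma_{\min}}{\gamma\sqrt K}. \tag{4}$$

*The guarantees for the regularized variant do not combine.* The memory bound [1, Thm. 4] needs a regularization weight $\lambda\ge\frac52N\sigma_{\max}^2$. For such $\lambda$, the parameter $\beta\ge\sqrt{2\lambda K}/\Delta$ in the identifiability bound [1, Thm. 3] exceeds one, so that bound gives no information.

Outside SD-MMV, the threshold $\Delta/4$ is known to be sufficient. By Lemma 1, one can test each column against all the others, at a cost quadratic in $N$. Awasthi, Kalantari and Zhang [10] reach this threshold with an FW-like method, but their bound on its working set is the number of vertices of the noisy hull, which can be $N$.

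Blum, Har-Peled and Raichel [11, Lemmas 3.2 and 3.3] compute approximate hulls that, in our setting, have $O(MK\log K)$ or $O(K(D/\eta)^2\log N)$ points. The streaming hull algorithms of [15] are for fixed dimension. Our goal is to obtain the threshold $\Delta/4$, logarithmic memory and nearly linear time together, in any dimension.

## III. A Frank-Wolfe Approach

### A. Preliminaries on the Frank-Wolfe Algorithm

On the probability simplex, FW minimizes a smooth convex function $f$ by the updates
$$j\in\arg\min_n[\nabla f(c^t)]_n,\qquad c^{t+1}=(1-\alpha_t)c^t+\alpha_te_j,\qquad \alpha_t=\frac2{t+2}. \tag{5}$$
We use the usual recursion [16].

**Fact 1.** *Let $B\ge0$. If $\phi_1\le B/2$ and $\phi_{t+1}\le(1-\alpha_t)\phi_t+\alpha_t^2B/2$ for $t\ge1$, then $\phi_t\le2B/(t+2)$ for $t\ge1$.*

This follows by induction from $(t+1)(t+3)\le(t+2)^2$.

### B. Warm-up: Removing the Gap Condition

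The gap condition is needed because (5) optimizes a linear function of $x_n$. Such a function can be constant on a face of $\operatorname{conv}W$, and then the noise decides which index is selected. A strongly convex function prefers vertices, as in the analysis of greedy pursuit in [4]. We obtain such a selection rule from a term that is linear in $C$:
$$\min_{C\in\mathcal C}\ \sum_{\ell=1}^N\Big(\sqrt{\|x_\ell-Xc_\ell\|^2+\varepsilon^2}-\frac\varepsilon{D^2}\sum_{n=1}^Nc_{n,\ell}\|x_n-x_\ell\|^2\Big). \tag{6}$$
This problem is convex. Here and in Theorem 1, $D$ may be replaced by any upper bound.

**Theorem 1 (Plain FW, No Gap Condition).** *Suppose that Assumption 1 holds, that $0<\varepsilon\le\kappa/8$, and that*
$$\delta<\frac{\varepsilon(1-d)\,\omega^2}{5D^2}.$$
*Run FW on (6) from $C^0=0$, breaking ties arbitrarily. Then $\operatorname{supp}(c_\ell^t)\subseteq\mathcal K$ for all $\ell$ and $t$. For $t\ge2D^2/\varepsilon^2$,*
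$$\|x_\ell-Xc_\ell^t\|\le2\delta+3\varepsilon\quad(\ell\in[N]),\qquad c^t_{n,n}\ge1-4\varepsilon/\kappa\ge\tfrac12\quad(n\in\mathcal K).$$

The proof is in Appendix A. A single objective now gives both identifiability and the $O(KN)$ bound on the iterates. With $\varepsilon=\kappa/8$, the tolerance is $\Delta\omega^2/(40D^2)$. The next section removes the factor $\omega^2/D^2$ and the quadratic running time.

## IV. Performance Enhancement via Sampling

Fix $\eta>0$, and let $\tau=2\delta+\eta$ be the stopping tolerance of [1]. Our working formulation is
$$\boxed{\ \min_{C\in\mathcal C}\ \|C\|_{\infty,1}\quad\text{subject to}\quad\|x_\ell-Xc_\ell\|\le\tau(1-c_{\ell,\ell}),\quad\ell\in[N].\ } \tag{7}$$
This is a second-order cone program. The weight that a column puts on itself creates no error, so the factor $1-c_{\ell,\ell}$ gives that weight no error allowance.

### A. Identifiability of $\mathcal K$

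**Theorem 2 (Exact Identifiability).** *Suppose that Assumption 1 holds and $4\delta+\eta<\Delta$. Then (7) has optimal value $K$. Its optimal solutions are exactly the feasible matrices that vanish outside the rows $\mathcal K$. Each of them has $\|C(n,:)\|_\infty=1$ for all $n\in\mathcal K$.*

*Proof.* Let $C$ be feasible and $\ell\in\mathcal K$. If $c_{\ell,\ell}<1$, dividing the constraint by $1-c_{\ell,\ell}$ puts $x_\ell$ within $\tau<\Delta-2\delta$ of the hull of the other columns. This contradicts Lemma 1. Hence $c_\ell=e_\ell$, and
$$\|C\|_{\infty,1}=K+\sum_{n\notin\mathcal K}\|C(n,:)\|_\infty.$$
The matrix $C^\star$ is feasible and has value $K$. ∎

### B. Memory Efficiency of Frank-Wolfe for (7)

We keep the FW update of [1], restrict it to a dictionary $S\subseteq[N]$, and add one exit.

**Routine $\mathrm{FW}(\ell,S)$.** Start from any $z\in X_S$. For $t=0,1,\dots$:

1. If $\|x_\ell-z\|\le\tau$, return *fit*.
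2. Set $u=(x_\ell-z)/\|x_\ell-z\|$, choose $j\in\arg\max_{n\in S}u^\top x_n$, and set $a=u^\top x_j$.
3. If $u^\top x_\ell>a+2\delta+\eta/2$, return the *cut* $(u,a)$.
4. Set $z\leftarrow(1-\alpha_t)z+\alpha_tx_j$.

When the coefficients of $z=Xc$ are needed, they are updated as in (5). For a cut, define
$$B(u,a)=\{n:u^\top x_n>a+\eta/2\}.$$

**Lemma 2.** *The routine stops after at most $T=1+6D^2/(\eta\tau)$ updates. If it returns a cut, then $B(u,a)$ contains an anchor and is disjoint from $S$. In particular, it returns fit whenever $\mathcal K\subseteq S$.*

*Proof.* Put $\rho=2\delta+\eta/2$. At iteration $t$, let $R=\|x_\ell-z\|$ and $\phi_t=(R^2-\rho^2)/2$. If neither exit is taken, then
$$(x_\ell-z)^\top(x_j-z)=R\big(R-u^\top(x_\ell-x_j)\big)\ge R(R-\rho)\ge\phi_t.$$
Expanding the next squared residual gives the recursion of Fact 1 with $B=D^2$. An update at time $t\ge1$ therefore requires
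$$\frac{2D^2}{t+2}\ge\phi_t>\frac{\tau^2-\rho^2}2\ge\frac{3\eta\tau}8,$$
which proves the first claim.

For a cut, Lemma 1 gives an anchor $n$ with $u^\top x_n\ge u^\top x_\ell-2\delta>a+\eta/2$. Disjointness follows from the definition of $a$. ∎

A failed run thus identifies a set that contains an anchor. We raise the sampling weights on this set and draw a new dictionary. This is the reweighting method of Clarkson [12] and of Brönnimann and Goodrich [13], whose use for approximate hulls is described in [11]. Storing the weights implicitly, and trading passes for memory through the multiplier $b$, follows the streaming linear programming algorithm of [14].

**Algorithm 1.** *Input:* $X$, $\delta$, $\eta$ and $b\in[2,N]$. Set $q=\lfloor16\delta^2/\eta^2\rfloor$.

1. **Search.** For the rank guesses $r=1,2,4,\dots$, set
$$m_r=\min\{M+1,r+q\},\quad s_r=\lceil4rb(m_r+2)\ln(2N+1)\rceil,\quad J_r=\lceil2r\log_bN\rceil.$$
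If $s_r\ge N$, set $S=[N]$ and go to Step 2. Otherwise, empty the list of cuts and repeat the following $J_r$ times.
   - Give index $n$ the weight $b^{i(n)}$, where $i(n)$ counts the listed cuts with $n\in B(u,a)$. Let $S$ be the set obtained from $s_r$ independent draws proportional to these weights.
   - Run $\mathrm{FW}(\ell,S)$ for $\ell=1,\dots,N$. If all runs fit, go to Step 2. Otherwise, append the first cut to the list.
2. **Prune.** Let $\widehat{\mathcal K}$ consist of the $n\in S$ for which $\mathrm{FW}(n,S\setminus\{n\})$ does not fit. A run with an empty dictionary does not fit, by convention.
3. **Output.** For $\ell\in\widehat{\mathcal K}$, write $\hat c_\ell=e_\ell$. For any other $\ell$, write the coefficients from $\mathrm{FW}(\ell,\widehat{\mathcal K})$ if that run fits, and those from $\mathrm{FW}(\ell,S)$ otherwise.

The routine uses a fixed rule for its starting point and for ties, so repeating a run gives the same result.

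The usual analysis of reweighting needs a sample size proportional to $M$. The next lemma replaces $M$ by $K+q$, however large $D/\eta$ is. It counts the low-rank part of the data exactly and approximates only the noise.

**Lemma 3.** *There is a family $\mathcal F$ of at most $(2N+1)^{\min\{M+1,K+q\}}$ subsets of $[N]$ with the following property. For every unit vector $u$ and every $a\in\mathbb R$, some $F\in\mathcal F$ satisfies*
$$B(u,a)\subseteq F\subseteq\{n:u^\top x_n>a\}.$$

We can now state the main result.

**Theorem 3 (Noisy Case, Logarithmic Memory).** *Suppose that Assumption 1 holds. Let $m=\min\{M,K+\delta^2/\eta^2\}$, and let $T$ be as in Lemma 2. Algorithm 1 always terminates, and it has the following properties.*

*(a) At any noise level, $\widehat C\in\mathcal C$ vanishes outside the rows $S$, and $\|x_\ell-X\hat c_\ell\|\le2\delta+\eta$ for all $\ell$. If $\operatorname{rank}(W)=K$, then (3) holds.*

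*(b) At any noise level, with probability at least $1-1/N$, we have $|S|=O(bKm\log N)$ and the algorithm uses*

- *at most $24K\log_bN$ passes,*
- *$O(M+\min\{N,\ bKM\log N\})$ words of working memory, and*
- *$O(bK^2mMT\cdot N\log^2N)$ arithmetic operations.*

*If $X$ can only be read sequentially, $O(bKmM\log N)$ words suffice.*

*(c) If*
$$4\delta+\eta<\kappa(1-d), \tag{8}$$
*then, for every outcome of the sampling, $\widehat{\mathcal K}=\mathcal K$ and $\widehat C$ is an optimal solution of (7). Its nonzero rows are exactly $\mathcal K$, and every iterate in Step 3 is supported on $\mathcal K$.*

Lemma 3 and Theorem 3 are proved in Appendix B.

With $b=2$, the working memory is $O(KM\log N)$, and it is also $O(M+N)$. The stopping tolerance and the error bound (3) are those of [1, Thm. 2], but nothing is assumed about the iterates. Since $\eta$ is arbitrary, every $\delta<\Delta/4$ is covered. This improves on (4) by the factor $\gamma\sqrt K/\sigma_{\min}\ge\sqrt K$.

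Parts (a) and (b) also hold when anchors are repeated or the noise is too large for identification. For $\delta>0$, $\eta=\delta$ and $b=2$, they fit every column within $3\delta$ using $O(K^2\log N)$ rows. Unlike the two bounds of [11] quoted above, this size depends on neither $M$ nor $D/\eta$.

Part (c) uses $\Delta$ only through Lemma 1. One may therefore replace $\Delta$ by the possibly larger margin of [10], namely the least distance from a noiseless anchor to the hull of the other noiseless columns.

## V. Lower Bounds

The first bound applies to every method, whatever its time and memory.

**Theorem 4 (Noise Threshold).** *Let $K\ge3$ and $c>1/(2+2\cos(\pi/K))$. There are $\delta>0$ and $X\in\mathbb R_+^{K\times2K}$ such that $X$ has two representations (1) with disjoint anchor sets. Both satisfy Assumption 1, $W\ge0$, $\operatorname{rank}(W)=K$ and $\delta\le c\Delta$.*

The bound on $c$ is $1/4+O(K^{-2})$. Hence no absolute constant larger than $1/4$ guarantees identification, even when $K$ and $\delta$ are known.

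**Theorem 5 (Passes and Memory).** *Let $K\ge32$ be a multiple of $8$, let $N\ge2K$, and let $c>0$. There are $\delta,\eta>0$ and a finite family of separable instances with $M=K$, $W\ge0$, $\operatorname{rank}(W)=K$ and $4\delta+\eta\le c\Delta$ for which the following holds. Suppose that a randomized algorithm reads $X$ sequentially in at most $K/16-1$ passes, and then outputs $\mathcal K$ with probability at least $2/3$ on each instance. Then it uses $\Omega(N/K^3)$ bits of memory.*

The proofs are in Appendix C. For comparison, Theorem 3 with $b=\sqrt N$ uses $48K$ passes and $O(KM^2\sqrt N\log N)$ words in the sequential model. Theorem 5 counts bits rather than words, but its matrices have integer entries of only $O(K\log N)$ bits. These matrices are badly conditioned, so the theorem does not rule out fewer passes on well-conditioned data.

## VI. Conclusion

FW can solve a convex SD-MMV program exactly, up to the optimal noise threshold, with working memory logarithmic in the number of samples. No gap condition or warm start is needed. As in [1], the method uses a bound on the noise, and exact identification requires $d<1$. Our results are theoretical, and we have not tested the algorithms numerically. We leave open whether $O(K)$ passes and logarithmic memory can be achieved together at this noise level.

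## References

[1] T. Nguyen, X. Fu, R. Wu, "Memory-efficient convex optimization for self-dictionary separable nonnegative matrix factorization: A Frank-Wolfe approach," arXiv:2109.11135.

[2] S. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, 2009.

[3] S. Arora, R. Ge, R. Kannan, A. Moitra, "Computing a nonnegative matrix factorization—provably," *STOC*, 2012.

[4] N. Gillis, S. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2014.

[5] E. Esser, M. Möller, S. Osher, G. Sapiro, J. Xin, "A convex model for nonnegative matrix factorization and dimensionality reduction on physical space," *IEEE Trans. Image Process.*, 2012.

[6] V. Bittorf, B. Recht, C. Ré, J. Tropp, "Factoring nonnegative matrices with linear programs," *NIPS*, 2012.

[7] N. Gillis, R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *J. Mach. Learn. Res.*, 2014.

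[8] X. Fu, W.-K. Ma, "Robustness analysis of structured matrix factorization via self-dictionary mixed-norm optimization," *IEEE Signal Process. Lett.*, 2016.

[9] T. Mizutani, "Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability," arXiv:2109.02863.

[10] P. Awasthi, B. Kalantari, Y. Zhang, "Robust vertex enumeration for convex hulls in high dimensions," arXiv:1802.01515.

[11] A. Blum, S. Har-Peled, B. Raichel, "Sparse approximation via generating point sets," arXiv:1507.02574.

[12] K. Clarkson, "Algorithms for polytope covering and approximation," *WADS*, 1993.

[13] H. Brönnimann, M. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, 1995.

[14] S. Assadi, N. Karpov, Q. Zhang, "Distributed and streaming linear programming in low dimensions," *PODS*, 2019.

[15] A. Blum, V. Braverman, A. Kumar, H. Lang, L. Yang, "Approximate convex hull of data streams," arXiv:1712.04564.

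[16] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[17] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, 2002.

[18] X. Mao, G. Yang, J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," arXiv:2411.10996.

[19] N. Amenta, G. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemp. Math.*, 1999.

## Appendix A: Proof of Theorem 1

Let $\lambda=\varepsilon/D^2$, and let $f_\ell$ be the $\ell$th summand of (6).

**Step 1: Support.** At any $c$, including $c=0$, we have $[\nabla f_\ell(c)]_n=-g(x_n)$, where
$$g(x)=u^\top x+\lambda\|x-x_\ell\|^2,\qquad u=\frac{x_\ell-Xc}{\sqrt{\|x_\ell-Xc\|^2+\varepsilon^2}}.$$
The $\delta$-neighborhood of $\operatorname{conv}W$ is convex, contains the data, and has diameter at most $D$. On this set, $g$ has Lipschitz constant at most $1+2\lambda D\le5/4$.

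For $n\notin\mathcal K$, we have $\|h_n\|^2\le d$. The variance identity gives
$$\sum_kh_{k,n}g(w_k)-g(Wh_n)=\frac\lambda2\sum_{j,k}h_{j,n}h_{k,n}\|w_j-w_k\|^2\ge\frac{\lambda\omega^2}2(1-\|h_n\|^2).$$
Passing to the noisy points,
$$\sum_kh_{k,n}g(x_{\ell_k})-g(x_n)\ge\frac{\lambda\omega^2(1-d)}2-\frac{5\delta}2>0.$$
Some anchor therefore has a larger value of $g$ than $x_n$, and FW never selects $n$.

**Step 2: Convergence.** The function $y\mapsto\sqrt{\|y\|^2+\varepsilon^2}$ has a $(1/\varepsilon)$-Lipschitz gradient. Let $\phi_t=f_\ell(c_\ell^t)-\min f_\ell$, with the minimum taken over the simplex. The iterates are feasible for $t\ge1$. Smoothness, convexity and the choice of $j$ give
$$\phi_{t+1}\le(1-\alpha_t)\phi_t+\alpha_t^2D^2/(2\varepsilon).$$
Also $\phi_1\le D+\varepsilon\le D^2/(2\varepsilon)$, since $\varepsilon\le D/8$. By Fact 1, $\phi_t\le\varepsilon$ for $t\ge2D^2/\varepsilon^2$.

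The linear term of $f_\ell$ lies in $[-\varepsilon,0]$, so for these $t$,
$$\|x_\ell-Xc_\ell^t\|\le\min f_\ell+2\varepsilon.$$
Lemma 1 gives $\min f_\ell\le2\delta+\varepsilon$, which proves the residual bound.

**Step 3: Anchor rows.** For $\ell\in\mathcal K$, we have $\min f_\ell\le f_\ell(e_\ell)=\varepsilon$, so the residual is at most $3\varepsilon$. By Step 1 and the definition of $\kappa$, it is at least $(1-c^t_{\ell,\ell})(\kappa-2\delta)$. Since $\delta<\kappa/40$, we obtain $1-c^t_{\ell,\ell}\le4\varepsilon/\kappa$. ∎

## Appendix B: Proofs of Lemma 3 and Theorem 3

### Proof of Lemma 3

We use the standard counting bound for hyperplane arrangements. Given affine functions $A_1,\dots,A_N$ on $\mathbb R^p$, the number of sets $\{n:A_n(g)>0\}$ with $g\in\mathbb R^p$ is at most $\sum_{i\le p}\binom Ni\le(N+1)^p$.

The sets $\{n:u^\top x_n>a\}$ themselves form a suitable family, of size at most $(N+1)^{M+1}$. It remains to construct one of size at most $(2N+1)^{K+q}$.

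We discretize the noise by the perceptron argument of [17]. Put $\epsilon=\eta/4$ and start with $\tilde u=0$. While some $n$ satisfies $|(u-\tilde u)^\top v_n|>\epsilon$, update
$$\tilde u\leftarrow\tilde u+\operatorname{sign}\big((u-\tilde u)^\top v_n\big)\frac\epsilon{\delta^2}v_n.$$
No update occurs if $\delta=0$. Otherwise, each update lowers $\|u-\tilde u\|^2$ by at least $\epsilon^2/\delta^2$, starting from $1$. There are thus at most $q$ updates. The final $\tilde u$ lies in a set of at most $(2N+1)^q$ vectors that does not depend on $u$.

Set $g=W^\top u-(a+\epsilon)\mathbf 1\in\mathbb R^K$ and
$$F=\{n:g^\top h_n+\tilde u^\top v_n>0\}.$$
Since $\mathbf 1^\top h_n=1$, the quantity $g^\top h_n+\tilde u^\top v_n$ is within $\epsilon$ of $u^\top x_n-a-\epsilon$. This gives both inclusions. For each fixed $\tilde u$, varying $g$ produces at most $(N+1)^K$ sets. ∎

### Proof of Theorem 3

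**Step 1: Termination and fit.** The search ends at the latest when $s_r\ge N$. When it ends, every run $\mathrm{FW}(\ell,S)$ fits; for $S=[N]$ this follows from Lemma 2. Each output column is therefore a probability vector supported on $S$, with residual at most $\tau$. Moreover,
$$\|W(H\hat c_\ell-h_\ell)\|\le\|X\hat c_\ell-x_\ell\|+\|V\hat c_\ell-v_\ell\|\le\eta+4\delta.$$
This proves (a).

**Step 2: Cuts have small weight.** Let $r$ be the power of two with $K\le r<2K$. Suppose that the search reaches this guess and that $s_r<N$. Then $J_r\le s_r<N$.

Condition on the history before a round, and let $P$ be the sampling distribution of that round. A fixed set $F$ with $P(F)>1/(4rb)$ is disjoint from $S$ with probability at most
$$e^{-s_r/(4rb)}\le(2N+1)^{-m_r-2}.$$
The family of Lemma 3 does not depend on the sampling, and it has at most $(2N+1)^{m_r}$ members. Take a union bound over its members and over the rounds. With probability at least $1-1/N$, in every round for this guess, each $F\in\mathcal F$ that is disjoint from $S$ has $P(F)\le1/(4rb)$.

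Assume this event. For a returned cut $(u,a)$, the set $\{n:u^\top x_n>a\}$ is disjoint from $S$. Lemma 3 then gives
$$P(B(u,a))\le1/(4rb). \tag{9}$$

**Step 3: This guess succeeds.** Suppose that all $J=J_r$ rounds produce a cut. The total weight starts at $N$. By (9), each cut multiplies it by at most $1+(b-1)/(4rb)\le e^{1/(4r)}$.

By Lemma 2, some anchor belongs to at least $J/K\ge J/r$ of the sets $B(u,a)$. Comparing its weight with the total gives $b^{J/r}\le Ne^{J/(4r)}$, that is,
$$\frac Jr\Big(\ln b-\frac14\Big)\le\ln N.$$
But $J/r\ge2\ln N/\ln b$, and $\ln b-\frac14>\frac12\ln b$ for $b\ge2$. This is a contradiction. Hence, with probability at least $1-1/N$, the search ends at a guess smaller than $2K$.

**Step 4: Resources.** On this event, every dictionary has size at most $\min\{N,s_r\}$, and $s_r=O(bKm\log N)$.

A round takes two passes. The first recomputes each weight from the list of cuts and feeds it to independent weighted reservoir samplers, one per draw. The second runs FW on one column at a time. The guesses sum to at most $4K-1$, and a guess $r'$ uses at most $3r'\log_bN$ rounds. Pruning uses only the columns in $S$, and the output takes one more pass. The total is at most $24K\log_bN$ passes.

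The algorithm stores the sampled indices, $O(M+|S|)$ words for the current FW run, and $O(KM\log_bN)$ words for the cuts. The list of cuts can be replaced by the $N$ counters $i(n)$ if these take less space. Since $m\le M$, the working memory bound follows. With sequential access, we also store the sampled columns, which takes $O(s_rM)$ words.

A round costs $O(Ns_rMT)$ operations, including the computation of the weights and the sampling. Pruning and output cost no more than this. There are $O(K\log N)$ rounds, which proves (b).

**Step 5: Exact recovery.** Assume (8), so that $\tau<\Delta-2\delta$. By Lemma 1, an anchor cannot be fitted by a dictionary that excludes it. The final dictionary fits every column, so $\mathcal K\subseteq S$. For the same reason, pruning retains every anchor.

If $n\in S\setminus\mathcal K$, then $\mathcal K\subseteq S\setminus\{n\}$. By Lemma 2, the run for $n$ fits and $n$ is discarded. Thus $\widehat{\mathcal K}=\mathcal K$.

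By Lemma 2 again, all runs $\mathrm{FW}(\ell,\mathcal K)$ in the output step fit. An anchor column of $\widehat C$ equals $e_\ell$. Every other column has $\hat c_{\ell,\ell}=0$ and residual at most $\tau$. So $\widehat C$ is feasible for (7) and vanishes outside the rows $\mathcal K$. By Theorem 2, it is optimal. ∎

## Appendix C: Proofs of Theorems 4 and 5

Both proofs first build an instance $X_0=W_0H+V_0$ with at most $K$ rows, and then *lift* it to full rank. Pad the matrices with zeros to $K$ rows. Add one large integer to all entries of $X_0$ and $W_0$ to make them nonnegative; the identity is preserved because $\mathbf 1^\top H=\mathbf 1^\top$. Then set
$$X=X_0,\qquad W=W_0+\zeta I,\qquad V=V_0-\zeta H.$$
For all sufficiently small $\zeta>0$, the matrix $W$ is invertible. The noise grows by at most $\zeta$, and $\kappa$ drops by at most $2\zeta$. Neither $H$ nor $X$ depends on $\zeta$. The same integer and the same $\zeta$ can serve a finite family of instances.

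### Proof of Theorem 4

Let $\theta=\pi/K$, and for $n\in[2K]$ put
$$g_n=(\cos n\theta,\sin n\theta)^\top,\qquad x_n=\tfrac12(1+\cos\theta)g_n.$$
Take the $g_n$ with even $n$ as the columns of $W_0$. For odd $n$, take the noiseless point to be $(g_{n-1}+g_{n+1})/2=(\cos\theta)g_n$, with indices read cyclically.

Every noise vector has norm $\delta_0=(1-\cos\theta)/2$. Also $d=1/2$ and $\kappa=1-\cos2\theta$, so $\Delta=\sin^2\theta$ and
$$\delta_0/\Delta=1/(2+2\cos\theta).$$
Exchanging even and odd indices gives a second representation with the same parameters. Lift both, with $\zeta$ small and $\delta=\delta_0+\zeta$. ∎

### Proof of Theorem 5

In *pointer chasing*, Alice holds $f_A:[n]\to[n]$ and Bob holds $f_B:[n]\to[n]$. Write $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$. Set $i_0=1$ and $i_j=f_j(i_{j-1})$. We use the following result.

**Fact 2** ([18, Cor. 1.3]). *Every $(k-1)$-round randomized protocol in which Alice speaks first, and which computes $i_k\bmod2$ with error at most $1/3$, communicates $\Omega(n/k+k)$ bits.*

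We encode the pointers in the vertices of a polytope. The layered construction is in the spirit of deformed products [19].

**Step 1: Construction.** Put
$$L=K/8,\qquad n=\lfloor N/(4L)\rfloor-1,\qquad Q=576n^6,\qquad z(i)=(i,i^2)^\top.$$
We describe each data point in $\mathbb R^{2L+1}$ as a linear form in $(t,y_1,\dots,y_L)\in\mathbb R\times(\mathbb R^2)^L$. Write $y_0=tz(1)$ and $A_{j,i}=(-2i,1)y_j+i^2t$. For $j\in[L]$, $i\in[n]$ and $\sigma\in\{\pm e_1,\pm e_2\}$, the data points are
$$E_{j,\sigma}=\sigma^\top y_j-2n^2t,\qquad G_{j,i,\sigma}=Q^{-j}\big[\sigma^\top\big(y_j-tz(f_j(i))\big)-2n^2A_{j-1,i}\big].$$
Pad to $N$ points with copies of $-2n^2t$, which is the average of the forms $E_{1,\sigma}$.

Call all the $E_{j,\sigma}$ and all the $G_{j,i_{j-1},\sigma}$ *selected*. There are $8L=K$ selected points.

**Step 2: The selected points generate the hull.** By the separation theorem, it suffices to show that at every $(t,y)$, each $G_{j,i,\sigma}$ with $i\ne i_{j-1}$ is at most some selected form.

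Let $Y=\max_{j\ge1}\|y_j\|_\infty$ and $R=\max\{Y/3,n^2|t|\}$. Then $|A_{j,i}|\le10nR$, and so
$$|G_{j,i,\sigma}|\le24n^3RQ^{-j}\le R. \tag{10}$$
If $Y\ge3n^2t$, the largest $E$-form equals $Y-2n^2t\ge R$, and we are done.

Otherwise $t>0$. Scale to $t=1$, so that $R=n^2$. Put $\xi_j=\|y_j-z(i_j)\|_\infty$. Then $\xi_0=0$ and
$$|A_{j,i}-(i-i_j)^2|\le3n\xi_j. \tag{11}$$
For $i\ne i_{j-1}$, this gives
$$G_{j,i,\sigma}-G_{j,i_{j-1},\sigma}\le Q^{-j}n^2(12n\xi_{j-1}-1). \tag{12}$$
This settles the case $\xi_{j-1}\le1/(12n)$.

In the remaining case, choose $l\in\{0,\dots,L\}$ to maximize $Q^{-l}\xi_l$. Then $l\ge1$ and $\xi_{l-1}\le\xi_l/Q$. By (11),
$$\max_{\sigma'}G_{l,i_{l-1},\sigma'}\ge Q^{-l}(\xi_l-6n^3\xi_{l-1})\ge\frac{Q^{-l}\xi_l}2\ge\frac{Q^{1-j}}{24n}=24n^5Q^{-j}.$$
By (10), the right side is at least $G_{j,i,\sigma}$.

**Step 3: Each selected point is an unrepeated vertex.** Take $t=0$, $y_j=\sigma$ and all other blocks zero. Then $E_{j,\sigma}=1$, and every other data form is smaller.

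Next take $t=1$ and $y_l=z(i_l)$ for all $l$. The selected $G$-forms vanish. The other $G$-forms are negative by (12), and so are the $E$-forms and the padding. Now add $\epsilon\sigma$ to $y_j$, for a small $\epsilon>0$. Then:

- $G_{j,i_{j-1},\sigma}$ becomes $\epsilon Q^{-j}$;
- the selected $G$-forms of layer $j+1$ are at most $6n^3\epsilon Q^{-j-1}<\epsilon Q^{-j}$;
- all other forms remain nonpositive.

Thus each selected point is the unique maximizer, among the $N$ columns, in some direction. Together with Step 2, this gives a noiseless separable instance whose anchors are the selected points, with $\kappa>0$ and $d<1$.

Multiply the data by $Q^L$ to make the entries integers. There are finitely many pairs $(f_A,f_B)$, so their margins have a common lower bound $\Delta_0>0$. Choose $\delta=\eta>0$ with $5\delta\le c(\Delta_0-2\delta)$, and lift with $\zeta\le\delta$. The resulting instances have all the stated properties.

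**Step 4: Reduction.** Order the columns in a fixed way by their labels, with the $G$-forms of odd layers first. Alice can generate these columns, and Bob can generate the rest.

By exchanging memory states, they simulate a $p$-pass algorithm with $\mu$ bits of memory using $2p-1$ messages. Bob reads $i_{L-1}$ from the labels of the selected $G$-forms in layer $L$, and announces its parity.

If $p\le K/16-1$, this protocol has at most $L-2$ rounds and uses at most $L\mu+1$ bits. Fact 2 with $k=L-1$ gives $\mu=\Omega(n/L^2)=\Omega(N/K^3)$. ∎
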